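# On the Limits of Extremely Randomized Trees in Random Forest-Distance Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bicego and Cicalese gave conditions under which forests of *Extremely Randomized Trees* (ERT) assign a small distance to objects whose true distance is small. We ask whether a good enough representation can turn this one-sided guarantee into a two-sided approximation. We consider trees of height at most $h$ in which every node tests one of $K$ uniformly drawn features, with an arbitrary threshold; ERT have $K=1$. For the metric of an $n$-vertex expander, we prove that the least distortion of the expected RatioRF distance, over all representations and all such training rules, is
$$\Theta\Big(1+\frac{\log n}{\min\{h,\log(2hK)\}}\Big).$$
The upper bound allows tests that leave all objects on one side, and it extends to every $n$-point metric of aspect ratio $\Phi$ when $hK\ge\ln^5(n\Phi)$. In particular, ERT of logarithmic height have distortion $\Omega(\log n/\log\log n)$ on every representation of the expander. In contrast, when $n$ is a power of two, balanced trees of height $\log_2 n$ with suitably chosen features achieve constant distortion on it.

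**Keywords:** Random Forest-distances · Extremely Randomized Trees · RatioRF · Metric embeddings

## 1 Introduction

A Random Forest (RF) [7] can be used to compare objects as well as to classify them. The Shi distance [7,23] counts the trees in which two objects reach different leaves. The RatioRF distance [5] submits both objects to all the tests on their two paths, and records the fraction of different answers. The forest is often made of Extremely Randomized Trees (ERT) [12], in which features and thresholds are drawn at random. RF-distances have since been extended to missing data [4] and to time series [2].

Most of the theory concerns the kernels induced by forests [9,22], or points that already lie in a normed space, as in the stretch bounds for random cut forests [13,14]. Bicego and Cicalese [3] took a different starting point: an abstract *true distance*, together with a *proper* representation, in which close objects have close values on most features. Assuming distinct features along each path, they showed that $\epsilon$-close objects have, with high probability, a small ERT-based distance. Their bound for RatioRF is better than the one for Shi by a factor that grows with the height.

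That result bounds the RF-distance only from above. To approximate the true distance, a forest must also keep distant objects apart. For the Shi distance, the limit is classical. It is a nonnegative combination of cut pseudometrics, as is the recent path distance of [18]. Such distances can approximate any $n$-point metric with distortion $O(\log n)$ [6], and cannot do better on expanders [1,16]. RatioRF is not of this form, since the tests it uses depend on the pair being compared. For trees of height $h$, the classical argument gives only $\Omega(\log n/h)$, which says nothing at the usual height $h\approx\log_2 n$.

In this paper we determine the limit for RatioRF, for the expected distance to which large forests converge.

1. On an expander, if every node selects its feature among $K$ uniformly drawn candidates, the distortion is $\Omega(\log n/\log(2hK))$. This holds for every representation, with any number of features, and for any choice of thresholds.
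2. Together with $\Omega(\log n/h)$, this bound is tight on the expander for all $h$ and $K$, when tests that leave all objects on one side are allowed. The same upper bound holds for every metric of polynomial aspect ratio once $hK$ exceeds a fixed power of $\log n$.
3. On the same expander, for $n$ a power of two, there are perfectly balanced trees of height $\log_2 n$ whose RatioRF distance has constant distortion.

Thus RatioRF can overcome the logarithmic barrier that limits the Shi distance, but at logarithmic height ERT recover at most a factor $O(\log\log n)$ of this gain.

Section 2 fixes the notation. Section 3 states and proves the results, Sect. 4 draws their consequences, and Sect. 5 discusses their scope.

## 2 Background

Let $X$ be a set of $n$ objects with a metric $d^*$, the true distance. Its *aspect ratio* $\Phi$ is the ratio between the largest and the smallest positive distance. A *representation* with a finite set of features $F$ maps each $x\in X$ to a vector $(x_f)_{f\in F}$.

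If $|x_f-y_f|\le d^*(x,y)$ for all $f,x,y$, then the representation is proper in the strongest sense of [3], namely $(0,\epsilon)$-proper for every $\epsilon$. Our lower bound needs no assumption on the representation. Our constructions use features in $[0,1]$, and become proper when features and thresholds are multiplied by the smallest positive distance.

### 2.1 RF-Distances

Every internal node of a binary decision tree $t$ carries a test "$x_f<\nu$". Let $S^x_t$ be the set of tests on the path of $x$. A test *separates* two objects if they answer it differently. Define $\mathrm{sep}_t(x,y)$ as $1$ if $x$ and $y$ reach different leaves and $0$ otherwise, and let
$$r_t(x,y)=\frac{\text{number of tests in } S_t^x\cup S_t^y\text{ that separate } x \text{ and } y}{|S_t^x\cup S_t^y|},$$
with $0/0=0$. The distances $d_{Shi}$ and $d_{RRF}$ of a forest are the averages of $\mathrm{sep}_t$ and $r_t$ over its $M$ trees. If $t$ has height at most $h$, then
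$$\frac{\mathrm{sep}_t(x,y)}{2h}\le r_t(x,y)\le \mathrm{sep}_t(x,y). \tag{1}$$

Write $D(x)=|S_t^x|$, let $N(x,y)$ be the number of tests in $S_t^x$ that separate $x$ and $y$, and put
$$a(x,y)=\frac{N(x,y)}{D(x)+D(y)}.$$
The size of the union of two sets lies between the sum of their sizes and half of that sum. Hence
$$\tfrac12\big(a(x,y)+a(y,x)\big)\le r_t(x,y)\le 2\big(a(x,y)+a(y,x)\big). \tag{2}$$

### 2.2 Training Rules and Distortion

We identify the possible nodes of a tree with binary words.

**Definition 1.** *An **$(h,K)$-rule** grows a random tree of height at most $h$ from a random seed and, for each word $v$, a uniformly random candidate set $C_v\subseteq F$ of size $\min\{K,|F|\}$. The seed and the candidate sets are mutually independent. A node $v$ either becomes a leaf or receives a test on a feature of $C_v$. This decision, including the threshold, is an arbitrary function of the seed and of the candidate sets of $v$ and its ancestors.*

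The rule may know $d^*$, the representation and any labels. The seed may contain a subsample, synthetic training objects and further random numbers. The ERT of [3] are $(h,1)$-rules. Breiman's trees [7] with $K$ candidates per node and height at most $h$ are $(h,K)$-rules.

For a given rule, let $\bar d_{Shi}=E[\mathrm{sep}_t]$ and $\bar d_{RRF}=E[r_t]$. The *distortion* of a dissimilarity $d$ is the least $c$ for which some $\sigma>0$ satisfies
$$\sigma\, d^*(x,y)\le d(x,y)\le c\,\sigma\, d^*(x,y)\qquad\text{for all }x,y\in X. \tag{3}$$
It is infinite if there is no such $c$. Throughout, $n$ exceeds an absolute constant, and all implicit constants are absolute.

## 3 Main Result

### 3.1 Step 1: The True Distance

By Friedman's theorem [11], for every large $n$ there is a 4-regular graph on $n$ vertices, possibly with loops and multiple edges, whose random-walk matrix $W$ has all eigenvalues but one in $[-0.9,0.9]$. Fix such a graph, and let $\mathrm{dist}$ be its shortest-path distance. We denote by $\mathcal E_n$ its vertex set, with $d^*$ equal to $\mathrm{dist}$ divided by the diameter.

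We recall a few standard facts. Let $\mu$ be the uniform probability on $X$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Let $J$ be the matrix with all entries $1/n$. For a matrix $B$ and a function $\varphi$ of two objects, write
$$\mathrm{Av}_B\,\varphi=\frac1n\sum_{x,y}B(x,y)\varphi(x,y).$$
So $\mathrm{Av}_J$ averages over all pairs, and $\mathrm{Av}_W$ over the edges. The spectral gap gives, for every function $u$,
$$\mathrm{Var}_\mu(u)\le 10\,\langle u,(I-W)u\rangle=5\,\mathrm{Av}_W\,(u(x)-u(y))^2. \tag{4}$$

The ball of integer radius $j$ satisfies
$$\tfrac12\min\{n,\,0.81^{-j}\}\le|\mathrm{Ball}(x,j)|\le 2\cdot3^j. \tag{5}$$
The upper bound comes from the degree. The lower bound follows by Cauchy–Schwarz, because the ball supports the probability vector $W^j(x,\cdot)$, whose squared entries sum to at most $1/n+0.81^j$. Finally, from $W^j(x,y)\ge 1/n-0.9^j$ and the upper bound in (5),
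$$\max_{x,y}\mathrm{dist}(x,y)\le 10\ln n,\qquad \mathrm{Av}_J\,\mathrm{dist}\ge\tfrac12\log_3(n/4)\ge 0.4\ln n. \tag{6}$$

### 3.2 Step 2: The Bounds

Define
$$\Psi(n,h,K)=1+\frac{\ln n}{\min\{h,\ln(2hK)\}}.$$

**Theorem 1 (Lower bound).** *Let $h,K\ge1$ and $\tau=\lceil19\ln(2700h^3K)\rceil$. For every representation of $\mathcal E_n$ and every $(h,K)$-rule,*
$$\frac1{n^2}\sum_{x,y}\bar d_{RRF}(x,y)\le 5\max_{\mathrm{dist}(x,y)\le\tau}\bar d_{RRF}(x,y). \tag{7}$$
*Moreover, the distortion of $\bar d_{RRF}$ is $\Omega(\Psi(n,h,K))$.*

Inequality (7) says that the RatioRF distance already reaches a fifth of its global average within a radius that depends neither on the number of objects nor on the number of features.

**Theorem 2 (Upper bound).** *In each of the following cases there are a proper representation and an $(h,K)$-rule for which $\bar d_{RRF}$ has distortion $O(\Psi(n,h,K))$:*

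*(a) $X$ is any $n$-point metric space of aspect ratio $\Phi$, and $hK\ge\ln^5(n\Phi)$;*

*(b) $X=\mathcal E_n$, and $h,K\ge1$ are arbitrary.*

The rules of Theorem 2 use some tests that send all the objects of a node to the same child. The next theorem shows that such tests are not needed to outperform ERT.

**Theorem 3 (Balanced trees).** *Let $n=2^h$. There are a proper representation of $\mathcal E_n$ and a forest of $O(\log^2n)$ trees of height $h$, in which every test splits the objects of its node into equal halves, such that $d_{RRF}(x,y)=\Theta(d^*(x,y))$ for all $x\ne y$.*

### 3.3 The Proofs

For Theorem 1 we compare uniform pairs of objects with the endpoints of a random walk of $\tau$ steps. Put
$$A=W^\tau,\qquad Q=J-A,\qquad \lambda=0.9^\tau,\qquad \beta=\sqrt\lambda\le\frac1{2700h^3K}.$$
Then $Q$ is symmetric, $Q1=0$, and $\|Qu\|\le\lambda\|u\|$ for every $u$.

A *half-line* of a feature $f$ is a set $\{y:y_f<\nu\}$ or its complement. Since each node selects its own threshold, we need to control all the half-lines at once. Define
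$$\mathcal M_f\,g(x)=\max_{H\text{ half-line of }f}|Q(g1_H)(x)|.$$
For fixed $x$, this is a seminorm in $g$.

**Lemma 1.** *If $|g|\le1$ and $g$ vanishes outside a set $Z$ with $\mu(Z)=s$, then $\|\mathcal M_f\,g\|\le6\beta\sqrt s$.*

*Proof.* Sort $Z$ by $f$, and cut it into at most $2/\lambda$ consecutive blocks of at most $\lceil\lambda|Z|\rceil$ objects each. For a block $B$, let $B^-$ be $B$ without its last object, so that $\mu(B^-)\le\lambda s$.

A set $\{y_f<\nu\}$ meets $Z$ in some whole blocks and in a subset $Y$ of one $B^-$. Pointwise,
$$|Q(g1_Y)|\le A1_{B^-}+\mu(B^-)\le|Q1_{B^-}|+2\lambda s.$$
Passing to the complementary half-line adds at most $|Qg|$. Therefore, by Cauchy–Schwarz,
$$\mathcal M_f\,g\le\Big(\frac2\lambda\sum_B|Q(g1_B)|^2\Big)^{1/2}+\Big(\sum_B|Q1_{B^-}|^2\Big)^{1/2}+2\lambda s+|Qg|.$$
As the blocks are disjoint, the four terms have norms at most $\sqrt{2\lambda s}$, $\lambda\sqrt s$, $2\lambda s$ and $\lambda\sqrt s$. Their sum is at most $6\sqrt{\lambda s}$. □

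*Proof (Theorem 1).* Let $\eta$ be the maximum of $\bar d_{RRF}$ over the edges. In the random tree, let $G$ be the set of objects in a most populated leaf, and let $s=1-\mu(G)$. Since $\eta$ may be arbitrarily small, every error term must be bounded relative to it.

**Separation probabilities.** Apply (4) to the indicator of each leaf, sum over the leaves, and take expectations. With (1), this gives
$$\mathrm{Av}_J\,\bar d_{Shi}\le10\,\mathrm{Av}_W\,\bar d_{Shi}\le20h\eta. \tag{8}$$
Every object is in a different leaf from at least a fraction $s$ of the objects, so
$$E[s]\le20h\eta. \tag{9}$$
Let $w(x)=\frac1n\sum_y\bar d_{Shi}(x,y)$. Its mean is at most $20h\eta$. By the triangle inequality for $\bar d_{Shi}$, it changes by at most $2h\eta$ along an edge. Hence its variance is at most $20h^2\eta^2$ by (4), and
$$\|w\|\le21h\eta. \tag{10}$$

**Decomposition over the nodes.** Since $J$ and $A$ are symmetric and nonnegative, (2) yields
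$$\mathrm{Av}_J\,r_t\le4\,\mathrm{Av}_J\,a\le4\,\mathrm{Av}_A\,r_t+4\,\mathrm{Av}_Q\,a. \tag{11}$$
Let $X_v$ be the set of objects that reach $v$, with $X_v=\emptyset$ if $v$ is not in the tree. For $1\le i\le h$, put $g_i(y)=1/(i+D(y))\in(0,1]$. Then $\mathrm{Av}_Q\,a=\sum_ve_v$, where $e_v=0$ if $v$ has no test or repeats the test of an ancestor, and otherwise
$$e_v=\sum_{i=1}^h\sum_H\big\langle1_{\{x\in X_v\setminus H\,:\,D(x)=i\}},\;Q(g_i1_H)\big\rangle. \tag{12}$$
Here $H$ ranges over the two half-lines defined by the test at $v$.

Call a node of depth less than $h$ *large* if $\mu(X_v)>\beta$, and *small* if $0<\mu(X_v)\le\beta$. Every object belongs to at most $h$ such nodes. Every $X_v$ either contains $G$ or is disjoint from it.

**Large nodes.** If $G\subseteq X_v$, then the two functions paired through $Q$ in each term of (12) are constant on $G$. Subtracting these constants does not change the term, and leaves functions of norm at most $\sqrt s$. So $e_v\le2h\lambda s$, and there are at most $h$ such nodes.

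If a large node is disjoint from $G$, then
$$e_v\le2h\lambda\sqrt{\mu(X_v)}\le2h\lambda\beta^{-1/2}\mu(X_v)\le2h\beta\,\mu(X_v).$$
The measures of these nodes sum to at most $hs$. By (9),
$$E\sum_{v\text{ large}}e_v\le4h^2\beta\,E[s]\le80h^3\beta\eta. \tag{13}$$

**Small nodes.** In (12), split $g_i$ into its parts inside and outside $X_v$. Since $Q(x,y)\le1/n$, the inside part contributes at most $\mu(X_v)^2$ in total. Hence
$$e_v\le\mu(X_v)^2+\sum_{i=1}^h\sum_{f\in C_v}\big\langle1_{X_v},\,\mathcal M_f(g_i1_{X\setminus X_v})\big\rangle.$$

We now use the randomness of the candidates. The set $X_v$ is determined without looking at $C_v$. So is the path of every object outside $X_v$, and therefore so is the function $g_i1_{X\setminus X_v}$. Let $\mathcal M=\frac1{|F|}\sum_f\mathcal M_f$. Conditioning on the seed and on all the other candidate sets, we may bound the sum of $\mathcal M_f$ over $f\in C_v$ by $K\mathcal M$ in expectation.

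Let $\gamma_i\le1$ be the value of $g_i$ on $G$. From the identity $g_i1_{X\setminus X_v}=\gamma_i+(g_i-\gamma_i)-g_i1_{X_v}$ we get, pointwise,
$$\mathcal M(g_i1_{X\setminus X_v})\le\mathcal M1+\mathcal M(g_i-\gamma_i)+A1_{X_v}+\mu(X_v).$$
Consequently, with all sums over $v$ restricted to small nodes,
$$E\sum_ve_v\le E\sum_v\mu(X_v)^2+K\sum_{i=1}^hE\sum_v\big\langle1_{X_v},\,\mathcal M1+\mathcal M(g_i-\gamma_i)+A1_{X_v}+\mu(X_v)\big\rangle. \tag{14}$$

Let $U$ be the union of the small sets $X_v$, so that $\sum_v1_{X_v}\le h1_U$. We need two facts about $U$. First, $\mu(U)\le2s$: either $U$ is disjoint from $G$, or $\mu(G)\le\beta\le1/2$ and $s\ge1/2$. Second, $\Pr(x\in U)\le2w(x)$, because an object of $U$ is in a different leaf from at least half of the objects.

The bound of Lemma 1 also holds for the average $\mathcal M$, and $g_i-\gamma_i$ vanishes on $G$. Moreover, $\langle1_{X_v},A1_{X_v}\rangle\le\mu(X_v)^2+\lambda\mu(X_v)$. Using (9) and (10), we obtain
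$$\begin{aligned}
E\sum_v\mu(X_v)^2&\le2h\beta\,E[s]\le40h^2\beta\eta,\\
E\sum_v\langle1_{X_v},\mathcal M1\rangle&\le2h\,\|w\|\,\|\mathcal M1\|\le252h^2\beta\eta,\\
E\sum_v\langle1_{X_v},\mathcal M(g_i-\gamma_i)\rangle&\le h\,E\big[\sqrt{2s}\cdot6\beta\sqrt s\,\big]\le180h^2\beta\eta,\\
E\sum_v\langle1_{X_v},A1_{X_v}+\mu(X_v)\rangle&\le3\beta\cdot2h\,E[s]\le120h^2\beta\eta.
\end{aligned}$$
In the second line we used that $\mathcal M1$ is deterministic. So the right-hand side of (14) is at most $592h^3K\beta\eta$.

**Conclusion.** Adding (13), we have $4E[\mathrm{Av}_Q\,a]\le2688h^3K\beta\eta\le\eta$. By (11),
$$\mathrm{Av}_J\,\bar d_{RRF}\le4\,\mathrm{Av}_A\,\bar d_{RRF}+\eta.$$
This proves (7), since $A(x,y)>0$ implies $\mathrm{dist}(x,y)\le\tau$.

Let $c\ge1$ be the distortion. By (6) and (7), $0.4\ln n\le5c\tau$. By (1), (6) and (8), $0.4\ln n\le20ch$. As $\tau=O(\ln(2hK))$, we conclude that $c=\Omega(\Psi(n,h,K))$. □

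For Theorem 2, recall that an *ultrametric* is a metric $u$ with $u(x,z)\le\max\{u(x,y),u(y,z)\}$. We use two published results.

- **Bourgain [6].** Every $n$-point metric embeds into a finite-dimensional $\ell_1$ space with distortion $O(\log n)$.
- **Mendel and Naor [20, Theorem 1.1].** For every $k>1$, every $n$-point metric space has a subset of at least $n^{1-1/k}$ points that is equivalent to an ultrametric with distortion at most $128k$.

The next lemma turns a partition into nearly ultrametric classes into a training rule. Each tree has one *gate* test, which admits objects near a chosen class, followed by many *code* tests that are accurate for the admitted objects. The gate may separate close objects, but it counts only once in the ratio. The telescoping estimate (16) adapts the analysis of the random partitions of [8] given in [10].

**Lemma 2.** *Suppose that $X$ is partitioned into nonempty classes $Y_1,\dots,Y_m$, and that each $Y_i$ has an ultrametric $u_i$ with $d^*\le u_i\le\alpha d^*$, where $\alpha\ge1$. Let*
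$$T=2m\big(1+\log_2(22\alpha\Phi)\big),\qquad b=\min\{h,\,hK/T\}.$$
*If $b\ge8$, then for some representation and some $(h,K)$-rule the distortion of $\bar d_{RRF}$ is $O\big(\alpha+\alpha(1+\ln m)/b\big)$.*

*Proof.* Rescale the positive distances into $[1,\Phi]$. A *scale* $\rho$ is a power of two in $[1/(22\alpha),\Phi]$. For a pair $x\neq y$ we write $\delta=d^*(x,y)$.

**Gate features.** For $\xi\ge0$, let $I_z(\xi)=\{i:d^*(z,Y_i)\le\xi\}$, which is nonempty. Define
$$p_{i,\rho}(z)=\frac1\rho\int_\rho^{2\rho}\frac{1\{i\in I_z(\xi)\}}{|I_z(\xi)|}\,d\xi. \tag{15}$$
Then $\sum_ip_{i,\rho}(z)=1$, and $p_{i,\rho}(z)>0$ implies $d^*(z,Y_i)\le2\rho$.

For $\xi\ge\delta$, both $I_x(\xi)$ and $I_y(\xi)$ contain $I_x(\xi-\delta)$ and are contained in $I_x(\xi+\delta)$. The $\ell_1$ distance between the uniform distributions on them is therefore at most
$$2\Big(1-\frac{|I_x(\xi-\delta)|}{|I_x(\xi+\delta)|}\Big)\le2\ln\frac{|I_x(\xi+\delta)|}{|I_x(\xi-\delta)|}.$$
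The integral of the right-hand side over $\xi\ge\delta$ telescopes to at most $4\delta\ln m$. The scales $\rho<\delta$ sum to at most $2\delta$. Hence
$$\sum_\rho\rho\sum_i|p_{i,\rho}(x)-p_{i,\rho}(y)|\le4\delta(1+\ln m). \tag{16}$$

**Code features.** Fix $i$ and $\rho$. The equivalence relation $u_i\le6\alpha\rho$ divides $Y_i$ into blocks. If $d^*(z,Y_i)\le3\rho$, label $z$ with the block of a nearest point of $Y_i$. Give all the other objects one additional label. When $p_{i,\rho}(x)>0$, the following hold.

- If $\delta\le\rho$, then $x$ and $y$ have the same label. Indeed $d^*(y,Y_i)\le3\rho$, and their nearest points in $Y_i$ are within $6\rho$ of each other.
- If $x$ and $y$ have the same label, then $\delta\le2\rho+6\alpha\rho+3\rho\le11\alpha\rho$.

Assign to the labels binary words of length $L=\lceil16\ln(n+1)\rceil$, any two of which differ in at least $L/4$ positions. Random words have this property with positive probability, by Hoeffding's inequality and a union bound. The $L$ bits are the code features of $(i,\rho)$.

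Let $\phi_{i,\rho}(x,y)$ be the fraction of these bits on which $x$ and $y$ differ, and put
$$\Gamma(x,y)=\sum_\rho\rho\sum_ip_{i,\rho}(x)\,\phi_{i,\rho}(x,y).$$
Only the scales $\rho<\delta$ contribute to this sum. The largest scale strictly below $\delta/(11\alpha)$ is at least $\delta/(22\alpha)$, and it contributes at least a quarter of its value. Thus
$$\frac\delta{88\alpha}\le\Gamma(x,y)\le2\delta. \tag{17}$$

**The rule.** For each $(i,\rho)$, the representation has two groups of $L$ features: the code features, and $L$ copies of $p_{i,\rho}$. There are at most $T$ groups. A candidate set meets any given group with the same probability
$$\pi\ge1-(1-1/T)^K\ge\tfrac12\min\{1,K/T\},$$
so $\pi h\ge b/2\ge4$.

The seed selects $\rho$ with probability $\rho/Z$, where $Z$ is the sum of the scales. It also selects $i$ uniformly and $\nu$ uniformly in $(0,1)$. An *idle* test has its threshold below all the values of its feature on $X$.

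Starting from the root, the rule uses idle tests until a copy of $p_{i,\rho}$ is a candidate, and then tests it with threshold $\nu$. In the branch $p_{i,\rho}<\nu$, all later tests are idle. In the other branch, a node whose candidates include code features of $(i,\rho)$ tests a uniformly chosen one of them, with a threshold in $(0,1)$; the other nodes use idle tests. Nodes without objects are leaves, and all other paths continue to depth $h$. Thresholds along a path are chosen distinct, so $D(x)=h$ for all $x$.

**The distortion.** The position $\theta$ of the gate is geometric with mean $1/\pi\le h/4$, and there is no gate if $\theta>h$. The expected number of code tests on the path of an object with $p_{i,\rho}(x)\ge\nu$ is
$$\omega=\pi\,E\big[\max\{h-\theta,0\}\big]\ge\tfrac34\pi h\ge\tfrac38b.$$
By symmetry, each of these tests uses a uniformly distributed code feature of $(i,\rho)$. The gate separates $x$ and $y$ with probability at most $|p_{i,\rho}(x)-p_{i,\rho}(y)|$. By (16) and (17),
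$$\frac{\omega\delta}{88\alpha}\le mZ\cdot E[N(x,y)]\le2\omega\delta+4\delta(1+\ln m).$$
The same bounds hold for $N(y,x)$. Since $a=N/(2h)$, the lemma follows from (2). □

*Proof (Theorem 2).* Distortion $O(\log n)$ is always attainable with height one. Take as features the coordinates of Bourgain's embedding, translated and scaled by a common factor into $[0,1]$, and test a uniform feature at a uniform threshold in $[0,1]$. Then $\bar d_{RRF}=\bar d_{Shi}$ is proportional to the $\ell_1$ distance. We may therefore assume that $z=\min\{h,\ln(hK)\}$ exceeds a large absolute constant.

(a) Let $\Lambda=\ln(n\Phi)$ and $k=\max\{2,\,5\ln n/\ln(hK)\}$. Then
$$k\le\ln n,\qquad \ln n\le n^{1/k}\le(hK)^{1/5}.$$
As in [20], apply the theorem of Mendel and Naor repeatedly to the objects not yet covered. Each application removes at least a fraction $n^{-1/k}$ of them. We obtain $m\le n^{1/k}\ln n+1$ classes with $\alpha=128k$.

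Hence $\alpha(1+\ln m)=O(\ln n)$ and $T=O\big((hK)^{1/5}\Lambda^2\big)$. Since $hK\ge\Lambda^5$, we have $hK/T=\Omega(\Lambda^2)$, so $b\ge\min\{h,\ln n\}\ge8$. Lemma 2 gives distortion $O(k+\ln n/b)=O(\Psi(n,h,K))$.

(b) Let $j=\lfloor z/4\rfloor$, and consider the metric $d'=\min\{\mathrm{dist},j\}$, whose aspect ratio is at most $j$. By (5), a greedy colouring gives $m\le2\cdot3^j$ classes in which distinct objects are more than $j$ steps apart. On each class $d'$ is equilateral, hence an ultrametric.

Apply Lemma 2 to $d'$ with $\alpha=1$. We have $T=O(j3^j)$, which is at most $e^z/z$ for large $z$. So $b\ge z$, while $\ln m=O(z)$. The distortion with respect to $d'$ is thus $O(1)$. Finally, (6) gives
$$d'\le\mathrm{dist}\le\Big(1+\frac{10\ln n}{j}\Big)d',$$
and the claim follows. □

For Theorem 3 we route each object by its nearest prototype, an idea also used in [15,17].

*Proof (Theorem 3).* For each object $y$, fix an ordering of $X$ by nondecreasing distance from $y$. Split $X$ uniformly at random into two equal halves, and recurse down to singletons. At a node $v$, define a binary feature that sends $y$ to the child containing the first object of $X_v$ in the ordering of $y$. This feature is defined on all of $X$, and on $X_v$ it reproduces the chosen split.

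Fix $x\ne y$, and let $\kappa\ge1$ be the number of objects that precede $x$ in the ordering of $y$. Consider the node of size $q\in\{2,4,\dots,n\}$ on the path of $x$. Its other $q-1$ objects form a uniformly random subset of $X\setminus\{x\}$. Put $\zeta=\kappa(q-1)/(n-1)$. The probability that the node contains an object preceding $x$ lies between $1-e^{-\zeta}$ and $\min\{1,\zeta\}$.

If it contains no such object, its test does not separate $x$ and $y$. Otherwise the test separates them exactly when the first such object falls in the half without $x$, which has probability $q/(2(q-1))\in[1/2,1]$. Summing over $q$,
$$E[N(x,y)]=\Theta\Big(\sum_{j=0}^{h-1}\min\{1,\kappa2^{-j}\}\Big)=\Theta(1+\ln\kappa).$$

With $\delta=\mathrm{dist}(x,y)$, we have $|\mathrm{Ball}(y,\delta-1)|\le\kappa\le|\mathrm{Ball}(y,\delta)|$. By (5) and (6), $1+\ln\kappa=\Theta(\delta)$. Every path has $h$ distinct tests and the diameter is $\Theta(h)$, so (2) gives
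$$E[r_t(x,y)]=\Theta(\delta/h)=\Theta(d^*(x,y)).$$

These expectations are $\Omega(1/\log n)$, and $r_t\in[0,1]$. By the Chernoff bound and a union bound over the pairs, some sample of $O(\log^2n)$ independent trees has all its averages within a factor two of the expectations. Its $O(n\log^2n)$ features form the representation. □

## 4 Understanding the Bounds

### 4.1 The One-Sided Guarantee

Suppose that an ERT forest on $\mathcal E_n$ satisfies a guarantee of the kind sought in [3], namely $\bar d_{RRF}\le c\,d^*$. By (6) and (7), the average RatioRF distance over *all* pairs is
$$O\Big(c\,\frac{\log(2h)}{\log n}\Big),$$
whereas the average true distance is at least $0.04$. For constant $c$ and $h=n^{o(1)}$, the guarantee can therefore hold only if almost all pairs become close, including the distant ones.

Strengthening the notion of proper representation does not help. For instance, the dissimilarity representation $x\mapsto(d^*(x,p))_{p\in X}$ [21] reproduces $d^*$ exactly in the maximum norm, and Theorem 1 applies to it.

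### 4.2 The Number of Candidates K

On $\mathcal E_n$, the best distortion of $\bar d_{Shi}$ is $\Theta(\log n)$ for all $h$ and $K$, by (6), the first inequality in (8), and Bourgain's theorem. The advantage of RatioRF is thus a factor of order $\min\{h,\log(2hK),\log n\}$. For $h=\lceil\log_2n\rceil$ we obtain the following values.

| Distance | Candidates per node | Best distortion on $\mathcal E_n$ |
|---|---|---|
| Shi | any $K$ | $\Theta(\log n)$ |
| RatioRF | $K=1$ | $\Theta(\log n/\log\log n)$ |
| RatioRF | $\log n\le K\le n$ | $\Theta(\log n/\log K)$ |

At this height, constant distortion is possible exactly when each node inspects $n^{\Omega(1)}$ features. The last row resembles the trade-off between dimension and distortion for embeddings into $\ell_\infty$ [19]. Here, however, the dimension is unrestricted, and only the number of features inspected at a node is limited.

### 4.3 The Number of Trees M

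In [3], the failure probability is made small by adding trees. Suppose that for fixed $\sigma$ and $c$, a forest of independent trees satisfies (3) for each pair with probability tending to one as $M\to\infty$. By the law of large numbers, $\bar d_{RRF}$ satisfies (3) as well, so Theorem 1 bounds $c$ from below.

Conversely, sufficiently large forests realize Theorem 2 with high probability. The scale $\sigma$ in that construction may be small, so many trees may be needed. In Theorem 3 the scale is constant, and $O(\log^2n)$ trees suffice.

## 5 Discussion and Final Remarks

We have shown that the guarantee of [3] cannot be improved to a constant-factor approximation of arbitrary true distances by ERT of height $n^{o(1)}$, whatever the representation. The original RatioRF measure [5] is the square root of the one used here and in [3]. By concavity, (7) holds for it with $\sqrt5$ in place of $5$, so its distortion on $\mathcal E_n$ is also $\Omega(\log n/\log(2hK))$.

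These are worst-case results, and they do not contradict the good behaviour of ERT on common datasets. The lower bound also requires the candidates to be drawn from all the features, as in [3]. The variant in [12] skips features that are constant on the training objects of a node. It is covered when no feature has ties on the training set, and we make no claim about it otherwise.

Two questions remain open. The first is whether uniformly drawn thresholds can attain the bound of Theorem 2, whose rules choose their thresholds deliberately even when $K=1$. The second is whether every $n$-point metric admits constant distortion with trees of height $O(\log n)$ in which each test splits the objects of its node, as $\mathcal E_n$ does in Theorem 3.

**Ethical Statement.** This work is mathematical and uses no data.
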